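\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Msm}{\mathcal{M}_{\mathrm{sm}}}
\newcommand{\Man}{\mathcal{M}_{\mathrm{an}}}
\newcommand{\bigO}{\mathcal{O}}

\title{Generalization of Model-Agnostic Meta-Learning to Unseen Tasks:\\ Analytic and Smooth Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

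\begin{document}
\maketitle

\begin{abstract}
We ask when the loss of Model-Agnostic Meta-Learning (MAML) on $m$ recurring tasks predicts its average loss on unseen tasks from the same environment, with no convexity and no limit on model size. We assume that the tasks overlap, as classification tasks with shared inputs do, and find that the answer depends on the regularity of the loss. First, for losses that are analytic in the parameters, the gap is $\bigO(1/\sqrt m)$ \emph{simultaneously for all models and all initializations}. The constant depends on the overlap, the analyticity bounds and the sum of the inner stepsizes. It does not depend on the dimension, the number of shots, the number of inner steps, or the meta-training algorithm. Second, under the customary assumption of a Lipschitz Hessian, the worst-case gap is exactly of order $(\log m)^{-3/2}$ for one inner step and $(\log m)^{-1}$ for any larger fixed number of steps. The lower bounds apply to the excess loss of every learning algorithm. Finally, we characterize the environments in which the uniform gap vanishes. The main proof combines a regularity lemma for gradient descent trajectories with a power series expansion in the task distribution.
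\end{abstract}

\section{Introduction}
The purpose of meta-learning is to use past tasks to learn future ones from little data. Model-Agnostic Meta-Learning (MAML) \cite{finn} does this by training an initialization. When a task arrives with $K$ labeled samples, the initialization is adapted by a few gradient steps on those samples, and the adapted model is evaluated on fresh data from the task.

Fallah, Mokhtari and Ozdaglar \cite{fallah} separated two meanings of generalization for this method. If the test task is one of the $m$ training tasks, each observed through $n$ samples, they obtain an error of order $1/(mn)$ for strongly convex objectives and fixed $K$. If the test task is unseen, they bound the additional error by total variation distances between that task and the training tasks. This second bound holds for every initialization, and it involves neither the dimension nor $K$. However, it does not tend to zero as tasks are added.

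To get a vanishing bound, one draws the tasks from an environment and averages over the test task \cite{baxter}. The standard analyses then treat each task as a single example. They control the capacity of the model, or the sensitivity of the meta-training algorithm, relative to $m$. For a general model with $d$ parameters, this gives a bound of order $\sqrt{d/m}$. Tasks are usually far scarcer than parameters, and meta-learners can indeed overfit to their training tasks \cite{yin,raventos}.

In this paper we show that a bound can be free of the model and of $K$, and also vanish with $m$. Our only assumption on the tasks is \emph{overlap}: their distributions have densities at most $B$ with respect to one probability measure. Classification tasks with a common input distribution and $B$ labels satisfy it, however unrelated their labeling rules are. We consider the following questions.

$\bullet$ \textit{Can a large model perform much better on fresh data from its training tasks than on unseen tasks?} For an adaptation rule that is merely stable, it can, until $m$ is exponential in $K$. Our main result (Theorem~\ref{thm:an}) is that gradient descent on an analytic loss cannot. The gap is $\bigO(1/\sqrt m)$ uniformly over all such models, which is the rate for a single model fixed in advance. The result covers spectrally bounded tanh networks of arbitrary width with all layers adapted, and the Gaussian smoothing of any bounded loss. It implies a statistical error on unseen tasks of $\tilde\bigO(\sqrt{d/(mn)})+\bigO(1/\sqrt m)$, so the dimension is paid for by the total number of samples.

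$\bullet$ \textit{Are the usual smoothness assumptions enough for this conclusion?} They make the gap vanish, but at a logarithmic rate. We determine this rate, including its dependence on $B$, and find that it changes between one and two inner steps (Theorems~\ref{thm:sm} and~\ref{thm:lb}). No bound on finitely many derivatives gives a polynomial rate.

$\bullet$ \textit{Is overlap needed?} The uniform gap tends to zero if and only if almost every task is absolutely continuous with respect to the average task (Theorem~\ref{thm:iff}).

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Adaptation & Loss & Worst-case gap\\
\midrule
Arbitrary $1/K$-stable rule & bounded & $\Theta(1)$\\
Fixed number $N\ge2$ of gradient steps & Lipschitz Hessian & $\Theta((\log m)^{-1})$\\
One gradient step & Lipschitz Hessian & $\Theta((\log m)^{-3/2})$\\
Any number of steps of fixed total size & analytic & $\Theta(m^{-1/2})$\\
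\bottomrule
\end{tabular}
\caption{Gap between recurring and unseen tasks, uniformly over models of all dimensions. The worst case is over $K$ and over environments with overlap $B$.}
\end{table}

\textbf{Related work:} The closest result is Theorem~3 of \cite{fallah}, described above. Vanishing bounds for unseen tasks have been derived from the capacity of the model \cite{baxter,maurer}, from stability of meta-training \cite{chen20,alshedivat}, and from PAC-Bayesian or information measures of the meta-learner \cite{farid,chen21}. Jose and Simeone \cite{jose} bring in divergences between tasks, but their bounds retain an information term for the meta-learner. Other results exploit a linear model \cite{huang}, or a shared true representation together with task diversity \cite{du,tripuraneni}. For domain generalization, Dwork, Hu and Shao \cite{dwork} characterize the number of domains needed through a shattering dimension. Our bounds on the gap contain no capacity or information term, and they assume neither realizability nor diversity.

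In federated learning, the gap we study is called the participation gap. Yuan et al.\ \cite{yuan} observed that, without adaptation, it is governed by the convergence of the average client density. The extension of this observation to $K$ samples is a form of soft covering \cite{wyner,han} and costs a factor exponential in $K$. Removing that factor is the main difficulty here. We borrow several ideas to do so. Our partition lemma is in the spirit of weak regularity \cite{frieze}. Power series were used to obtain size-independent bounds in \cite{sss,vardi}. We also use Richardson extrapolation (see \cite{bach}) and, in Theorem~\ref{thm:iff}, the coupling argument of \cite{fallah}.

\section{Problem formulation}
A task is a probability distribution $p$ on a Polish space $\Z$, and an environment $\Pi$ is a distribution over tasks. The training tasks $p_1,\dots,p_m$ are independent draws from $\Pi$.

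Let $\ell:\R^d\times\Z\to\R$ be a loss, measurable in its second argument, and write $\cL_q(v):=\int\ell(v,z)\,dq(z)$. Adaptation consists of $N\ge1$ gradient steps of size $\alpha>0$. Starting from $w$ and using a measure $q$, the iterates are
\begin{equation}\label{eq:gd}
v_0(w,q):=w,\qquad v_{t+1}(w,q):=v_t(w,q)-\alpha\int\nabla\ell(v_t(w,q),z)\,dq(z).
\end{equation}
We call $T:=\alpha N$ the total stepsize. For a batch $\D$, let $q_\D$ be its empirical distribution. The $K$-shot loss on a task $p$ is
\[
F_p(w):=\E_{\D\sim p^{K}}\big[\cL_p(v_N(w,q_\D))\big].
\]
The population losses on \emph{recurring} and on \emph{unseen} tasks are, respectively,
\[
F(w):=\frac1m\sum_{i=1}^mF_{p_i}(w),\qquad F_\Pi(w):=\E_{p\sim\Pi}[F_p(w)].
\]
For $N=1$, $F$ is the objective of \cite{fallah}. As there, task $i$ supplies two independent samples $\cS_i^{\rm in}$ and $\cS_i^{\rm out}$, each of size $n\ge K$. The empirical loss is
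\[
\hat F(w):=\frac1m\sum_{i=1}^m\binom nK^{-1}\sum_{\D\subset\cS_i^{\rm in},\,|\D|=K}\ \frac1n\sum_{z\in\cS_i^{\rm out}}\ell(v_N(w,q_\D),z).
\]

A meta-training algorithm returns an initialization $\hat w$ in a closed convex set $\W\subset\R^d$. Its excess loss on unseen tasks splits as
\begin{equation}\label{eq:split}
\E F_\Pi(\hat w)-\inf_\W F_\Pi
=\underbrace{\E[F_\Pi(\hat w)-F(\hat w)]}_{\text{task gap}}
+\underbrace{\E[F(\hat w)-\inf_\W F]}_{\text{excess loss on recurring tasks}}
+\underbrace{\E\inf_\W F-\inf_\W F_\Pi}_{\le0}.
\end{equation}
The last term is nonpositive because $\E F(w)=F_\Pi(w)$ for each fixed $w$. Our subject is the first term, which remains even when $n$ is infinite.

A \emph{model} consists of a dimension $d$, a loss $\ell$, a set $\W$, and a convex set $\U\subset\R^d$ containing $v_t(w,q)$ for all $w\in\W$, all $t\le N$ and all probability measures $q$. Our conditions on the loss concern only $\U$ and its neighborhood.

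\begin{definition}
The uniform task gap of a class $\mathcal M$ of models is
\[
\Delta_m(\mathcal M):=\E\Big[\sup_{\text{models in }\mathcal M}\ \sup_{w\in\W}\ |F_\Pi(w)-F(w)|\Big].
\]
\end{definition}
The supremum is inside the expectation, so the dimension and the loss, as well as the initialization, may be selected after seeing the tasks. As usual, the expectation of an uncountable supremum means the supremum of the expectations over countable subfamilies. For one model this is the ordinary expectation, by continuity in $w$.

\section{Theoretical results}
We first discuss general adaptation rules, then analytic losses, then smooth losses, and finally environments without overlap. Throughout, $M,G,L,\rho,R$ are positive constants, $\Lambda:=Te^{TL}$, and $\bigO(1)$ denotes an absolute constant. Vectors carry the Euclidean norm and matrices the operator norm.

Our first condition is the smoothness and boundedness used in \cite{fallah}, without strong convexity.

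\begin{assumption}\label{as:sm}
For each $z$, $\ell(\cdot,z)$ is twice continuously differentiable. On $\U$ we have $0\le\ell\le M$, $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L$, and $\nabla^2\ell$ is $\rho$-Lipschitz.
\end{assumption}

The second asks for similar bounds on a complex neighborhood.

\begin{assumption}\label{as:an}
Let $\U_R:=\{v\in\C^d:\mathrm{dist}(v,\U)<R\}$. For each $z$, $\ell(\cdot,z)$ is nonnegative on $\U$ and extends from $\U_R\cap\R^d$ to a holomorphic function on $\U_R$. There it satisfies $|\ell|\le M$, $\|\nabla\ell\|\le G$ and $\|\nabla^2\ell\|\le L$.
\end{assumption}

Let $\Msm$ and $\Man$ be the classes of \emph{all} models, of all dimensions, that satisfy Assumption~\ref{as:sm} and Assumption~\ref{as:an}, respectively. Neither requires any regularity in $z$. Both contain the loss $M\mathbf 1_A(z)$ for every measurable set $A$, so they can fit arbitrary labels. Appendix~\ref{app:ex} verifies Assumption~\ref{as:an}, with dimension-free constants, for tanh networks and for Gaussian smoothings.

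\begin{assumption}\label{as:ov}
There are a probability measure $\nu$ on $\Z$ and a number $B\ge2$ such that $p\le B\nu$ for $\Pi$-almost every $p$.
\end{assumption}

For example, suppose the tasks have $c$ labels and their input densities are at most $\kappa$ relative to a common distribution. Then the assumption holds with $B=\kappa c$. The learner does not need to know $\nu$ or $B$.

\subsection{General adaptation rules}
Any adaptation rule is described by a function $\psi(\D,z)$, the loss at $z$ after adapting on $\D$. Its loss on a task is $\int\psi\,dp^{K+1}$, and the uniform task gap is defined as before. We call a rule $1/K$-stable if replacing one point of $\D$ changes $\psi$ by at most $1/K$. Stability of this order is what makes the bound of \cite{fallah} independent of $K$. The next result, proved in Appendix~\ref{app:rules}, shows that it does not give a vanishing bound independent of $K$.

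\begin{proposition}\label{prop:rules}
(i) Under Assumption~\ref{as:ov}, the uniform task gap of all rules with values in $[0,M]$ is at most $\frac M2\sqrt{B^{K+1}/m}$.

(ii) For every $K$ there is an environment with $B=2$ in which the uniform task gap of the $1/K$-stable rules with values in $[0,1]$ is at least $1/16$ for all $m\le\frac12e^{K/8}$.
\end{proposition}

Thus the difficult regime begins when $K$ is of order
\[
k_m:=\frac{\log m}{\log B}.
\]
With this many samples, a batch can reveal whether it comes from a training task.

\subsection{Analytic losses}
Gradient descent on an analytic loss can make very little use of that information.

\begin{theorem}\label{thm:an}
Suppose Assumption~\ref{as:ov} holds. There is a constant $C$, depending only on $B$, $TL$ and $TG/R$, such that for all $m,K,N\ge1$,
\[
\Delta_m(\Man)\le\frac{CM}{\sqrt m}.
\]
If $T\le R/(2eG\sqrt B)$, then one can take $C=2\sqrt B$.
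\end{theorem}

The rate is optimal. For two equally likely tasks with disjoint supports, a single indicator loss has expected gap at least $M/\sqrt{8m}$, by Khintchine's inequality.

The proof is in Appendix~\ref{app:an}, and we outline it here. Regard the adapted loss as a function of the measure $q$ in \eqref{eq:gd}, and expand it in a power series. A term of degree $j$ has the form $\int\psi_j\,dq^{j}$. If $q\le B\nu$, it contributes about $\|\psi_j\|_{L^2(\nu^j)}B^{j/2}/\sqrt m$ to the gap. For small $T$ these contributions are summable. In general they grow geometrically, and the series itself may diverge.

The growth comes from directions in which the gradients of many data points are aligned. We show that the data can be partitioned into a bounded number of cells so that the gradients have small within-cell variance in every direction. One partition works for all relevant trajectories. We then expand only in the part of $q$ that varies within cells. The new coefficients are controlled by the adapted loss at randomly signed averages of data points, and such averages barely move the trajectory. This makes the contributions summable. What remains is a dependence on the boundedly many cell probabilities, which the contraction inequality handles. A rejection sampling argument extends this to empirical measures of any size $K$.

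Combining the theorem with \eqref{eq:split} gives a guarantee for any training procedure.

\begin{corollary}\label{cor}
Fix a model in $\Man$ and suppose Assumption~\ref{as:ov} holds. An algorithm with expected excess loss $\epsilon$ on recurring tasks has expected excess loss at most $\epsilon+CM/\sqrt m$ on unseen tasks. In particular, if $\W$ lies in a ball of radius $D$ and $\E[\hat F(\hat w)-\inf_\W\hat F]\le\epsilon_{\rm tr}$, then
\[
\E F_\Pi(\hat w)-\inf_\W F_\Pi\le\epsilon_{\rm tr}+\bigO(1)(M+\Lambda G^2)\sqrt{\frac{d\log(2+mnDGe^{TL}/M)}{mn}}+\frac{CM}{\sqrt m}.
\]
\end{corollary}

\begin{remark}
Up to training error, $\bigO(\epsilon^{-2})$ tasks with $\max\{K,\tilde\bigO(d)\}$ samples each therefore suffice for accuracy $\epsilon$. Covering $\W$ at the level of tasks asks for $\tilde\bigO(d\epsilon^{-2})$ tasks. Outside the range $T\le R/(2eG\sqrt B)$, however, our constant $C$ is an iterated exponential in its three arguments. In that regime the theorem identifies the rate and the parameters that matter, but does not give a practical numerical bound.
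\end{remark}

\subsection{Smooth losses}
We now replace analyticity by Assumption~\ref{as:sm}. Define
\[
\omega(r):=\min\{Gr,\ Lr^2,\ \rho r^3\},\qquad r_m:=\frac{\alpha G}{\sqrt{k_m}}.
\]

\begin{theorem}\label{thm:sm}
Suppose Assumption~\ref{as:ov} holds and $m\ge B^6$. For every $K$,
\[
\Delta_m(\Msm)\le\bigO(1)\frac{M}{m^{1/4}}+\bigO(1)\cdot
\begin{cases}
\omega(r_m),&N=1,\\[2pt]
(L\Lambda^2G^2+\rho\Lambda^3G^3)/k_m,&N\ge2.
\end{cases}
\]
\end{theorem}

The proof (Appendix~\ref{app:sm}) approximates the $K$-shot loss by losses with fewer than $k_m/2$ shots, to which Proposition~\ref{prop:rules}(i) applies. The resulting logarithms cannot be avoided, even by an algorithm that knows the training distributions exactly.

\begin{theorem}\label{thm:lb}
Let $B\ge2$, $m\ge B^6$, $K\ge3000k_m$ and $M\ge2TG^2$. There are a finite set $\Z$ and a single model in $\Msm$ with the following property. For every randomized algorithm that maps $p_1,\dots,p_m$ to $\hat w\in\W$, some environment satisfying Assumption~\ref{as:ov} has
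\[
\E F_\Pi(\hat w)-\min_\W F_\Pi\ge c\cdot
\begin{cases}
\omega(r_m),&N=1,\\[2pt]
\sqrt{k_m}\,\omega(r_m),&N\ge2,
\end{cases}
\]
where $c>0$ is an absolute constant. The same lower bound holds for $\Delta_m(\Msm)$ in some such environment.
\end{theorem}

The proof is in Appendix~\ref{app:lb}. Fix $\alpha$, $N$ and the constants of Assumption~\ref{as:sm}, with $M\ge2TG^2$. The two theorems show that the worst-case gap is
\[
\Theta\Big(\Big(\frac{\log B}{\log m}\Big)^{3/2}\Big)\quad\text{for }N=1,\qquad\qquad
\Theta\Big(\frac{\log B}{\log m}\Big)\quad\text{for }N\ge2.
\]
By \eqref{eq:split}, these are also the minimax excess losses when the training distributions are known, and minimizing the MAML objective $F$ attains them.

\begin{remark}\label{rem:finite}
The loss in Theorem~\ref{thm:lb} is infinitely differentiable. If bounds are imposed on its first $j$ derivatives, the same construction gives a lower bound of order $(\log m)^{-j/2}$. Hence no finite order of smoothness can replace analyticity in Theorem~\ref{thm:an}.
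\end{remark}

\subsection{Environments without overlap}
For an arbitrary environment, let $\bar p:=\E_{p\sim\Pi}[p]$. Let $s_\Pi\in[0,1]$ be the expected mass of the part of $p$ that is singular with respect to $\bar p$. This number determines the limiting gap up to a factor that does not depend on the environment.

\begin{theorem}\label{thm:iff}
Let $\mathcal M$ be $\Msm$ or $\Man$, and let $\Pi$ be any environment. Then $\Delta_m(\mathcal M)\ge Ms_\Pi$ for all $m$ and $K$, and
\[
\limsup_{m\to\infty}\ \sup_{K\ge1}\ \Delta_m(\mathcal M)\le2(M+2\Lambda G^2)s_\Pi.
\]
In particular, the gap tends to zero if and only if $p\ll\bar p$ for almost every task, and the convergence is then uniform in $K$.
\end{theorem}

The proof is in Appendix~\ref{app:iff}. The condition fails, for instance, when every new task is supported on inputs that no earlier task produces. In such environments, the model or the training algorithm has to be restricted.

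\section{Conclusion and future work}
We studied when good performance of MAML on recurring tasks carries over to unseen tasks. For overlapping tasks it does so for all smooth models at once, whatever their dimension and the number of shots. The rate is $1/\sqrt m$ for analytic losses and logarithmic under finite smoothness, and both rates are sharp.

We have not determined the best constant in Theorem~\ref{thm:an} for large total stepsize, nor the best dependence on $T$ in Theorem~\ref{thm:sm}. Our results are also statistical, and do not bound the training error of the nonconvex meta-objective. It would be interesting to know which other adaptation mechanisms, such as attention, satisfy an analogue of Theorem~\ref{thm:an}.

\newpage
\appendix
\begin{center}\textbf{\LARGE Appendix}\end{center}

\section{Intermediate results}
When the model and $w$ are fixed, we write $v_t(q)$ for $v_t(w,q)$. For a real or complex measure $h$, let $\|h\|_1$ be the total mass of $|h|$, so that $\|p-q\|_{TV}=\frac12\|p-q\|_1$. For a probability measure $q$, collect the gradients along its trajectory into the vector
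\[
g_q(z):=N^{-1/2}\big(\nabla\ell(v_0(q),z),\dots,\nabla\ell(v_{N-1}(q),z)\big)\in\R^{dN},
\]
and define the seminorm $|h|_q:=\|\int g_q\,dh\|$. We have $\|g_q(z)\|\le G$ and $|h|_q\le G\|h\|_1$.

\begin{lemma}\label{lem:pert}
Let $q$ be a probability measure. The inequality
\begin{equation}\label{eq:pert}
\max_{t\le N}\|v_t(\mu)-v_t(q)\|\le Te^{TL\|\mu\|_1}|\mu-q|_q
\end{equation}
holds in each of the following cases.

(a) Assumption~\ref{as:sm} or~\ref{as:an} holds and $\mu$ is a probability measure.

(b) Assumption~\ref{as:an} holds, $q$ and the complex measure $\mu$ are supported on a given finite set, and the right side of \eqref{eq:pert} is less than $R$. On this open set of measures $\mu$, the iterates are well defined in $\U_R$ and holomorphic in $\mu$.
\end{lemma}
\begin{proof}
Let $e_t:=v_t(\mu)-v_t(q)$ and $\xi_t:=\int\nabla\ell(v_t(q),z)\,d(\mu-q)(z)$. Then
\[
e_{t+1}=e_t-\alpha\int\big[\nabla\ell(v_t(\mu),z)-\nabla\ell(v_t(q),z)\big]d\mu(z)-\alpha\xi_t .
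\]
If the Hessian bound holds on the segment between $v_t(q)$ and $v_t(\mu)$, then
\[
\|e_{t+1}\|\le(1+\alpha L\|\mu\|_1)\|e_t\|+\alpha\|\xi_t\|.
\]
By Cauchy--Schwarz, $\alpha\sum_{t<N}\|\xi_t\|\le T|\mu-q|_q$, so iterating gives \eqref{eq:pert}. In case (a), the segment lies in $\U$. In case (b), induction gives $\|e_t\|<R$, so it lies in $\U_R$. Each step is then a composition of holomorphic maps.
\end{proof}

For $\D\sim q^k$, the vector $\int g_q\,d(q_\D-q)$ is an average of $k$ independent centered vectors. Hence
\begin{equation}\label{eq:sample}
\E_{\D\sim q^k}\max_{t\le N}\|v_t(q_\D)-v_t(q)\|^2\le\Lambda^2G^2/k.
\end{equation}
Also, if two batches $\D,\D'$ of size $K$ differ in $j$ points, then
\begin{equation}\label{eq:stab}
|\ell(v_N(q_\D),z)-\ell(v_N(q_{\D'}),z)|\le2\Lambda G^2j/K.
\end{equation}

\begin{lemma}\label{lem:cover}
Let $\tau_j:=\|\frac1m\sum_ip_i^{j}-\E_{p\sim\Pi}[p^{j}]\|_{TV}$, where $p^j$ is the product measure. Under Assumption~\ref{as:ov}, $\E\tau_j\le\frac12\sqrt{B^j/m}$.
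\end{lemma}
\begin{proof}
Write $f=dp/d\nu$ and $f_i=dp_i/d\nu$. On a Polish space, such densities can be chosen jointly measurable in $(p,z)$. Since $\int f^2d\nu\le B$, Cauchy--Schwarz and independence give
\[
(2\E\tau_j)^2\le\E\int\Big(\frac1m\sum_if_i^{\otimes j}-\E f^{\otimes j}\Big)^2d\nu^j\le\frac1m\,\E\Big(\int f^2d\nu\Big)^j\le\frac{B^j}m.\qedhere
\]
\end{proof}

For a bounded set $V\subset\R^m$, let $\Rad(V):=\E_\sigma\sup_{x\in V}\frac1m\sum_i\sigma_ix_i$, where the $\sigma_i$ are independent uniform signs. This quantity is nonnegative, additive under sums of sets, and unchanged when $V$ is replaced by $-V$.

\begin{lemma}\label{lem:rad}
(a) If $\phi_1,\dots,\phi_m$ are $\lambda$-Lipschitz, then $\Rad(\{(\phi_i(x_i))_i:x\in V\})\le\lambda\Rad(V)$.

(b) For $u_1,\dots,u_m$ in a Hilbert space, $\Rad(\{(\langle\psi,u_i\rangle)_i:\|\psi\|\le A\})\le A\max_i\|u_i\|/\sqrt m$.

(c) For $V_1,\dots,V_k\subset[-1,1]^m$, the set of coordinatewise products satisfies $\Rad(V_1\cdots V_k)\le2^k\sum_l\Rad(V_l)$.
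\end{lemma}
\begin{proof}
Parts (a) and (b) are Lemmas~26.9 and~26.10 of \cite{book}. For (c), write $xy=\frac14(x+y)^2-\frac14(x-y)^2$. The function $t^2/4$ is $1$-Lipschitz on $[-2,2]$, so (a) gives $\Rad(V_1V_2)\le2\Rad(V_1)+2\Rad(V_2)$. Now use induction.
\end{proof}

\section{Proof of Proposition~\ref{prop:rules}}\label{app:rules}
For (i), every rule has gap at most $M\tau_{K+1}$, and Lemma~\ref{lem:cover} applies.

For (ii), let $\Z=[K^2]\times\{0,1\}$. A task is given by a uniformly random labeling $c\in\{0,1\}^{K^2}$, and it produces $(x,c_x)$ with $x$ uniform. Thus $B=2$. Given the training labelings $c^1,\dots,c^m$, let $\psi(\D,z)$ be the minimum over $i$ of the fraction of points of $\D$ that $c^i$ mislabels. This rule is $1/K$-stable and has zero loss on every training task.

For a batch from a new task, the $K$ inputs are distinct with probability at least $1/2$. The labels are then independent uniform bits. By Hoeffding's inequality and a union bound, the conditional probability that $\psi\le1/4$ is at most $me^{-K/8}\le1/2$. So the loss on unseen tasks is at least $1/16$. \qed

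\section{Proof of Theorem~\ref{thm:an}}\label{app:an}
In the first three subsections, $\Z_0$ is a finite list of data points, with repeated points treated as different elements. We write $\nu_0$ for the uniform distribution on $\Z_0$. For $b\ge1$, let $\Q$ be the set of probability measures $q$ on $\Z_0$ with $q\le b\nu_0$. Every $q\in\Q$ has a density of norm at most $\sqrt b$ in $L^2(\nu_0)$.

Given a partition of $\Z_0$ into cells $Z_1,\dots,Z_J$, let $\nu_c$ be the uniform distribution on $Z_c$, or zero if $Z_c$ is empty. For $z\in Z_c$ define the signed measure
\[
x_z:=\delta_z-\nu_c,\qquad \|x_z\|_1\le2.
\]

\subsection{A regularity lemma for trajectories}
\begin{lemma}\label{lem:reg}
For every $s\in(0,1)$ there is an integer $J$, depending only on $s$, $b$ and $TL$, with the following property. For every model in $\Man$ and every $w\in\W$, there is a partition of $\Z_0$ into $J$ possibly empty cells such that, for every $q\in\Q$, the vectors $X_z:=\frac1{2G}\int g_q\,dx_z$ satisfy
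\begin{equation}\label{eq:flat}
\|X_z\|\le1\ \text{ for all }z,\qquad \E_{z\sim\nu_0}\langle X_z,u\rangle^2\le s^2\ \text{ for all unit vectors }u.
\end{equation}
\end{lemma}
\begin{proof}
We first cover the trajectories. Put $\mathrm{dist}(q,q'):=\max_{t\le N}\|v_t(q)-v_t(q')\|$, and let $\gamma:=Gs/L$ and $k:=\lceil8\Lambda^2L^2/s^2\rceil$. Suppose $q_1,\dots,q_P\in\Q$ have pairwise distances greater than $\gamma$. Then the sets
\[
E_l:=\{\D\in\Z_0^k:\mathrm{dist}(q_\D,q_l)\le\gamma/2\}
\]
are disjoint. By \eqref{eq:sample} and Markov's inequality, $q_l^k(E_l)\ge1/2$, and so $\nu_0^k(E_l)\ge b^{-k}/2$. Therefore $P\le2b^k$. Take a maximal such family. Every $q\in\Q$ is within distance $\gamma$ of some $q_l$, and for this $l$,
\begin{equation}\label{eq:net}
\|g_q(z)-g_{q_l}(z)\|\le L\gamma=Gs\quad\text{for all }z.
\end{equation}

Next we build the partition. The matrix $\E_{\nu_0}[g_{q_l}g_{q_l}^\top]$ has trace at most $G^2$. Let $Q_l$ be the orthogonal projection onto its eigenvectors with eigenvalue greater than $(Gs/2)^2$. Its rank is at most $4/s^2$. Split the ball of radius $G$ in its range into at most $(1+8/s)^{4/s^2}$ pieces of diameter at most $Gs/2$. Put $z$ and $z'$ in the same cell when $Q_lg_{q_l}(z)$ and $Q_lg_{q_l}(z')$ lie in the same piece for every $l$. There are at most $J:=\lceil(1+8/s)^{8b^k/s^2}\rceil$ cells.

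The bound $\|X_z\|\le1$ is immediate. For the second bound, let $\mathsf P$ be the operator that subtracts from a function its mean on each cell. It is an orthogonal projection in $L^2(\nu_0)$, and $2G\langle X_z,u\rangle=(\mathsf P\langle g_q,u\rangle)(z)$. With $l$ as in \eqref{eq:net}, write
\[
\langle g_q,u\rangle=\langle g_q-g_{q_l},u\rangle+\langle g_{q_l},(I-Q_l)u\rangle+\langle Q_lg_{q_l},u\rangle .
\]
The first two terms have $L^2(\nu_0)$ norm at most $Gs$ and $Gs/2$. The third varies by at most $Gs/2$ on each cell. Hence $\|\mathsf P\langle g_q,u\rangle\|_{L^2(\nu_0)}\le2Gs$.
\end{proof}

\subsection{Moments of signed averages}
\begin{lemma}\label{lem:mom}
Suppose the vectors $X_z$ satisfy \eqref{eq:flat}, and let $z_1,\dots,z_j$ be independent draws from $\nu_0$. For all signs $\sigma_1,\dots,\sigma_j$,
\[
\Big(\E\Big\|\frac1j\sum_{l=1}^j\sigma_lX_{z_l}\Big\|^{2j}\Big)^{1/(2j)}\le\frac1{\sqrt j}+\sqrt{\frac2{\log(1/s)}}.
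\]
\end{lemma}
\begin{proof}
Let $S_l:=\sum_{i\le l}\sigma_iX_{z_i}$ and $Y_l:=|\langle S_{l-1},X_{z_l}\rangle|/j$, and put $Y:=\sum_lY_l$. Expanding the square gives $\|S_j/j\|^2\le1/j+2Y/j$.

We have $Y_l\in[0,1]$, and by \eqref{eq:flat} its conditional mean given $z_1,\dots,z_{l-1}$ is at most $s$. With $\lambda:=\log(1/s)$, convexity bounds the conditional mean of $e^{\lambda Y_l}$ by $1+s(e^\lambda-1)\le2$. Thus $\E e^{\lambda Y}\le2^j$. Since $y^j\le(j/(e\lambda))^je^{\lambda y}$ for $y\ge0$, we get $(\E Y^j)^{1/j}\le j/\lambda$. Minkowski's inequality now gives $(\E\|S_j/j\|^{2j})^{1/j}\le1/j+2/\lambda$. Take square roots.
\end{proof}

\subsection{The Rademacher complexity of all analytic models}
\begin{proposition}\label{prop:key}
Fix $a_1,\dots,a_m\in\Q$ and a query point $\tilde z\in\Z$. Let $V$ be the set of vectors $(\ell(v_N(w,a_i),\tilde z))_{i\le m}$, taken over all models in $\Man$ and all $w\in\W$. Then $\Rad(V)\le C_1M/\sqrt m$, where $C_1$ depends only on $b$, $TL$ and $TG/R$.
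\end{proposition}
\begin{proof}
We choose the parameters in the following order. Let
\[
S:=16e\sqrt b,\qquad\eta:=\frac{R}{4Te^{TL(S+2)}}.
\]
Choose $s\in(0,1)$ so that
\begin{equation}\label{eq:s}
\frac{2G}\eta\sqrt{\frac2{\log(1/s)}}\le\frac1{8e\sqrt b}.
\end{equation}
Let $J$ be given by Lemma~\ref{lem:reg}. Choose $\varepsilon>0$ such that $1/\varepsilon$ is an integer and $3J\varepsilon\le\min\{1,\eta/G\}$, and let $\mathcal Y:=\{0,\varepsilon,\dots,1\}^J$. The numbers $S$, $\eta/G$, $s$, $J$ and $\varepsilon$ depend only on $b$, $TL$ and $TG/R$.

In the first three steps we fix a model and $w$, take the partition from Lemma~\ref{lem:reg}, and write $\Psi(\mu):=\ell(v_N(\mu),\tilde z)$. For $y\in\mathcal Y$ and $a\in\Q$, define $\xi^y(a)\in\R^J$ by
\[
\xi^y_c(a):=(a(Z_c)-y_c)/\varepsilon.
\]
Call $y$ \emph{active} if $\|\xi^y(a)\|_\infty<1$ for some $a\in\Q$.

\medskip\noindent\textbf{Step 1: a power series at each active point.}
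Let $y$ be active, as witnessed by $a^0$, and set $q:=\sum_ca^0(Z_c)\nu_c$. Then $q\in\Q$. For $\xi\in\C^J$, put $\mu_\xi:=\sum_c(y_c+\varepsilon\xi_c)\nu_c$. If $\|\xi\|_\infty\le2$, then $\|\mu_\xi-q\|_1\le3J\varepsilon$. Define a norm on complex measures on $\Z_0$ by
\[
\|h\|_*:=\max\{\|h\|_1/S,\ |h|_q/\eta\}.
\]
For $\|\xi\|_\infty\le2$ and $\|h\|_*\le1$, we have $\|\mu_\xi+h\|_1\le S+2$ and $|\mu_\xi+h-q|_q\le2\eta$. The right side of \eqref{eq:pert} is then at most $R/2$. By Lemma~\ref{lem:pert}(b), the function $(\xi,h)\mapsto\Psi(\mu_\xi+h)$ is holomorphic and bounded by $M$ in a neighborhood of this set. On the set it has the absolutely convergent expansion
\begin{equation}\label{eq:series}
\Psi(\mu_\xi+h)=\sum_{\beta\in\mathbb N_0^J}\sum_{j\ge0}\xi^\beta P_{\beta,j}(h),
\end{equation}
where $P_{\beta,j}$ is a homogeneous polynomial of degree $j$. Apply Cauchy's estimate to $(\xi,t)\mapsto\Psi(\mu_\xi+th)$ on the polydisc $\|\xi\|_\infty\le2$, $|t|\le1$, and use homogeneity. With $|\beta|:=\sum_c\beta_c$, this gives
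\begin{equation}\label{eq:cauchy}
|P_{\beta,j}(h)|\le M2^{-|\beta|}\|h\|_*^j\quad\text{for all }h.
\end{equation}

\medskip\noindent\textbf{Step 2: the coefficients are summable.}
For $j\ge1$, let $\psi_{\beta,j}(z_1,\dots,z_j)$ be the symmetric $j$-linear form of $P_{\beta,j}$ evaluated at $x_{z_1},\dots,x_{z_j}$. Let $\psi_{\beta,0}$ be the constant $P_{\beta,0}$. The polarization identity reads
\[
\psi_{\beta,j}(z_1,\dots,z_j)=\frac{j^j}{j!}\,\E_\sigma\Big[\sigma_1\cdots\sigma_j\,P_{\beta,j}\Big(\frac1j\sum_l\sigma_lx_{z_l}\Big)\Big].
\]
Let $X_z$ be the vectors of Lemma~\ref{lem:reg} for this $q$. Then
\[
\Big\|\frac1j\sum_l\sigma_lx_{z_l}\Big\|_*\le\frac2S+\frac{2G}\eta\Big\|\frac1j\sum_l\sigma_lX_{z_l}\Big\|.
\]
Use $j^j/j!\le e^j$, \eqref{eq:cauchy}, Minkowski's inequality, Lemma~\ref{lem:mom} and \eqref{eq:s}. For $j\ge1$ we obtain
\begin{align*}
b^{j/2}\|\psi_{\beta,j}\|_{L^2(\nu_0^j)}
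&\le M2^{-|\beta|}(e\sqrt b)^j\Big(\frac2S+\frac{2G}\eta\sqrt{\frac2{\log(1/s)}}+\frac{2G}{\eta\sqrt j}\Big)^j\\
&\le M2^{-|\beta|}\kappa_j,\qquad\text{where }\kappa_j:=\Big(\frac14+\frac{2eG\sqrt b}{\eta\sqrt j}\Big)^j.
\end{align*}
The final bound also holds for $j=0$ with $\kappa_0:=1$. The sum $C_0:=\sum_{j\ge0}\kappa_j$ is finite. For every $a\in\Q$, define
\begin{equation}\label{eq:A}
A_{y,\beta}(a):=\frac{2^{|\beta|}}{C_0M}\sum_{j\ge0}\int\mathrm{Re}\,\psi_{\beta,j}\,da^j .
\end{equation}
The density of $a^j$ has norm at most $b^{j/2}$ in $L^2(\nu_0^j)$. So the series converges, and $|A_{y,\beta}(a)|\le1$. For inactive $y$, set $A_{y,\beta}:=0$.

\medskip\noindent\textbf{Step 3: a formula valid on all of $\Q$.}
Let $a\in\Q$ satisfy $\|\xi^y(a)\|_\infty<1$. Then $a=\mu_{\xi^y(a)}+h_a$, where $h_a:=\sum_za(z)x_z$. We have $\|h_a\|_1\le2$. By \eqref{eq:flat} and Cauchy--Schwarz,
\[
|h_a|_q=2G\Big\|\sum_za(z)X_z\Big\|\le2G\sqrt b\,s\le\eta,
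\]
where the last step uses $s^2\le2/\log(1/s)$ and \eqref{eq:s}. Thus $\|h_a\|_*\le1$, and \eqref{eq:series} applies. By multilinearity, $P_{\beta,j}(h_a)=\int\psi_{\beta,j}\,da^j$. Taking real parts gives
\[
\Psi(a)=C_0M\sum_\beta2^{-|\beta|}\,\xi^y(a)^\beta A_{y,\beta}(a).
\]
Let $\phi_k(x):=x^k\max\{1-|x|,0\}$. The weights $\prod_c\phi_0(\xi^y_c(a))$ sum to one over $y\in\mathcal Y$, and they vanish unless $\|\xi^y(a)\|_\infty<1$. Therefore, for every $a\in\Q$,
\begin{equation}\label{eq:global}
\Psi(a)=C_0M\sum_{y\in\mathcal Y}\sum_{\beta\in\mathbb N_0^J}2^{-|\beta|}A_{y,\beta}(a)\prod_{c=1}^J\phi_{\beta_c}(\xi^y_c(a)).
\end{equation}

\medskip\noindent\textbf{Step 4: varying the model.}
The index sets and the numerical coefficients in \eqref{eq:global} do not depend on the model or on $w$. Fix $y$ and $\beta$. We bound the Rademacher complexity of each factor at $a_1,\dots,a_m$ as the model and $w$ vary.

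By Step 2 and Lemma~\ref{lem:rad}(b), the $j$-th term of \eqref{eq:A} has complexity at most $\kappa_j/(C_0\sqrt m)$. Hence $A_{y,\beta}$ has complexity at most $1/\sqrt m$.

The number $a_i(Z_c)$ is the inner product of an indicator function with the density of $a_i$. As $Z_c$ ranges over all subsets of $\Z_0$, it has complexity at most $\sqrt{b/m}$. Each $\phi_k$ takes values in $[-1,1]$ and is $1$-Lipschitz: on $(0,1)$ its derivative is $kx^{k-1}(1-x)-x^k$, a difference of two numbers in $[0,1]$. By Lemma~\ref{lem:rad}(a), the factor $\phi_{\beta_c}(\xi_c^y)$ has complexity at most $\sqrt b/(\varepsilon\sqrt m)$.

Apply Lemma~\ref{lem:rad}(c) to the $J+1$ factors, and sum over $y$ and $\beta$ using $\sum_\beta2^{-|\beta|}=2^J$. We get
\[
\Rad(V)\le C_0\,(1+1/\varepsilon)^J\,2^{2J+1}\Big(1+\frac{J\sqrt b}\varepsilon\Big)\frac M{\sqrt m}.\qedhere
\]
\end{proof}

\subsection{Drawing all batches from one pool}
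The empirical measure of a batch need not have a density with respect to $\nu$. We therefore draw the batches of all tasks from a common pool.

Fix $p_1,\dots,p_m$, with densities $f_i\le B$. Let $\Z_0$ be a list of $n_0:=\lceil2BK\rceil$ independent draws from $\nu$, and let $\tilde z\sim\nu$ be independent of it. Task $i$ accepts each point $z$ of the list with probability $f_i(z)/B$, using independent randomness. For each $i$, the acceptance indicators are independent Bernoulli$(1/B)$ variables. Conditionally on them, the accepted points are independent draws from $p_i$.

Let $E_i$ be the event that task $i$ accepts at least $K$ points. Its probability $\pi$ does not depend on $i$. The waiting time for $K$ acceptances has mean $BK$, so $\pi\ge1/2$ by Markov's inequality. On $E_i$, let $a_i$ be uniform on the first $K$ accepted points. Otherwise let $a_i:=\nu_0$. In both cases $a_i\le3B\nu_0$. For every model and every $w$, we have the exact identity
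\[
F_{p_i}(w)=\E\Big[\frac{\mathbf 1_{E_i}f_i(\tilde z)}\pi\,\ell(v_N(w,a_i),\tilde z)\Big].
\]
The multipliers $\mathbf 1_{E_i}f_i(\tilde z)/\pi$ lie in $[0,2B]$ and do not depend on the model.

Take a countable family of models and initializations that includes the zero loss, and let $V'$ be its set of vectors $(F_{p_i}(w))_{i\le m}$. In $\Rad(V')$, move the expectation above outside the supremum. Then apply Lemma~\ref{lem:rad}(a) and Proposition~\ref{prop:key} with $b=3B$. This gives $\Rad(V')\le2BC_1M/\sqrt m$.

By symmetrization \cite[Lemma~26.2]{book}, both $\E\sup(F_\Pi-F)$ and $\E\sup(F-F_\Pi)$ are at most $2\E\Rad(V')$. Both suprema are nonnegative because the family includes the zero loss. Adding them gives $\Delta_m(\Man)\le8BC_1M/\sqrt m$, which is the first claim.

\subsection{The explicit constant}
Suppose $T\le R/(2eG\sqrt B)$. Let $\mu$ be a finitely supported complex measure with $\|\mu\|_1<R/(TG)$. By induction, $\|v_t(\mu)-w\|\le t\alpha G\|\mu\|_1<R$. So $\ell(v_N(\mu),\tilde z)$ is holomorphic in the weights of $\mu$ and bounded by $M$. Define
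\[
\psi_j(z_1,\dots,z_j,\tilde z):=\frac1{j!}\,\partial_{t_1}\cdots\partial_{t_j}\,\ell\Big(v_N\Big(\sum_lt_l\delta_{z_l}\Big),\tilde z\Big)\Big|_{t=0}.
\]
This function is real and measurable. Cauchy's estimate on the polydisc $|t_l|<R/(jTG)$ gives $|\psi_j|\le M(eTG/R)^j$. The Taylor series of $t\mapsto\ell(v_N(tq_\D),\tilde z)$, evaluated at $t=1$, is
\[
\ell(v_N(q_\D),\tilde z)=\sum_{j\ge0}\int\psi_j(\cdot,\tilde z)\,dq_\D^{\,j}.
\]
The $j$-th term is an average of expressions that each involve at most $j$ points of $\D$. Its expectation under a task $p$ is therefore the integral against $p^{j+1}$ of a function that does not depend on $p$ and is bounded by $M(eTG/R)^j$. By Lemma~\ref{lem:cover},
\[
\Delta_m(\Man)\le\sum_{j\ge0}2M\Big(\frac{eTG}R\Big)^j\E\tau_{j+1}\le M\sqrt{\frac Bm}\sum_{j\ge0}2^{-j}=2M\sqrt{\frac Bm}.
\]
This completes the proof of Theorem~\ref{thm:an}. \qed

\subsection{Proof of Corollary~\ref{cor}}
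The first claim follows from \eqref{eq:split} and Theorem~\ref{thm:an}. For the second, condition on the tasks. Since $\E\hat F(w)=F(w)$, the excess loss on recurring tasks is at most the training error plus $\E\sup_\W(F-\hat F)$.

Replacing a point of $\cS_i^{\rm out}$ changes $\hat F(w)$ by at most $M/(mn)$. A point of $\cS_i^{\rm in}$ belongs to a fraction $K/n$ of the batches, so by \eqref{eq:stab} replacing it changes $\hat F(w)$ by at most $2\Lambda G^2/(mn)$. By the bounded differences inequality, $F(w)-\hat F(w)$ is sub-Gaussian with parameter $\bigO(1)(M+\Lambda G^2)/\sqrt{mn}$.

Both $F$ and $\hat F$ are $Ge^{TL}$-Lipschitz on $\W$. Cover $\W$ at scale $M/(Ge^{TL}\sqrt{mn})$ using at most $(1+2DGe^{TL}\sqrt{mn}/M)^d$ points. The sub-Gaussian maximal inequality over this cover gives the stated bound. \qed

\section{Proof of Theorem~\ref{thm:sm}}\label{app:sm}
Let $k:=\lfloor k_m/6\rfloor$. Then $k\ge\max\{1,k_m/12\}$ and $B^{2k+1}\le\sqrt m$. Write $F_p^{(j)}$ for the $j$-shot loss at $w$, and put $F_p^{(\infty)}:=\cL_p(v_N(p))$. For $j\le2k$, Proposition~\ref{prop:rules}(i) bounds the uniform task gap of $F^{(j)}_p$ by $Mm^{-1/4}$. So we may assume $K\ge2k$.

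\paragraph{One step.}
For $\D\sim p^j$, let $e:=v_1(q_\D)-v_1(p)$. This is an average of $j$ independent centered vectors, each with norm at most $2\alpha G$ and second moment at most $\alpha^2G^2$. Hence $\E\|e\|^2\le\alpha^2G^2/j$, and expanding the fourth power gives
\[
\E\|e\|^4\le\frac{4j+3j(j-1)}{j^4}(\alpha G)^4\le\frac{4(\alpha G)^4}{j^2}.
\]
In particular, $\E\|e\|^3\le3(\alpha G/\sqrt j)^3$. Taylor expansions of $\cL_p$ at $v_1(p)$ now give
\begin{equation}\label{eq:taylor}
|F_p^{(j)}-F_p^{(\infty)}|\le\min\Big\{\frac{\alpha G^2}{\sqrt j},\frac{L\alpha^2G^2}{j}\Big\},\qquad
\Big|F_p^{(j)}-F_p^{(\infty)}-\frac{c_p}j\Big|\le\rho\Big(\frac{\alpha G}{\sqrt j}\Big)^3.
\end{equation}
Here $c_p:=\frac{\alpha^2}2\mathrm{tr}\big(\nabla^2\cL_p(v_1(p))\,\mathrm{Cov}_{z\sim p}\nabla\ell(w,z)\big)$ does not depend on $j$.

Let $\lambda:=2k/K-1\in[-1,0]$, so that $\frac\lambda k+\frac{1-\lambda}{2k}=\frac1K$. In the combination below, both $F_p^{(\infty)}$ and $c_p$ cancel. Each of the three estimates in \eqref{eq:taylor} therefore applies, and
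\[
\big|F_p^{(K)}-\lambda F_p^{(k)}-(1-\lambda)F_p^{(2k)}\big|\le4\,\omega(\alpha G/\sqrt k).
\]
It follows that $\Delta_m(\Msm)\le3Mm^{-1/4}+8\omega(\alpha G/\sqrt k)$. Since $k\ge k_m/12$, this proves the claim for $N=1$.

\paragraph{Several steps.}
For $\D\sim p^j$, let $e_t:=v_t(q_\D)-v_t(p)$. By \eqref{eq:sample}, $\E\|e_t\|^2\le\Lambda^2G^2/j$. Let $H_t$ and $\hat H_t$ be the Hessians of $\cL_p$ and $\cL_{q_\D}$ at the deterministic point $v_t(p)$. Then
\[
e_{t+1}=(I-\alpha H_t)e_t-\alpha(\hat H_t-H_t)e_t-\alpha\xi_t-\alpha\zeta_t,
\]
where $\xi_t:=\nabla\cL_{q_\D}(v_t(p))-\nabla\cL_p(v_t(p))$ has mean zero and $\|\zeta_t\|\le\rho\|e_t\|^2/2$. For each fixed unit vector $u$, we have $\E\|(\hat H_t-H_t)u\|^2\le L^2/j$. Hence
\[
|\E\langle u,(\hat H_t-H_t)e_t\rangle|=|\E\langle(\hat H_t-H_t)u,e_t\rangle|\le L\Lambda G/j.
\]
Taking expectations in the recursion and iterating gives $\|\E e_N\|\le\Lambda(L\Lambda G+\rho\Lambda^2G^2/2)/j$. Consequently,
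\[
|F_p^{(j)}-F_p^{(\infty)}|\le G\|\E e_N\|+\frac L2\E\|e_N\|^2\le\frac Aj,\qquad A:=\tfrac32L\Lambda^2G^2+\tfrac12\rho\Lambda^3G^3.
\]
Thus $|F_p^{(K)}-F_p^{(k)}|\le2A/k$ for every task, and $\Delta_m(\Msm)\le Mm^{-1/4}+4A/k$. \qed

\section{Proof of Theorem~\ref{thm:lb}}\label{app:lb}
\paragraph{The tasks.}
Let $b:=\lfloor B\rfloor\ge\sqrt B$ and $k:=\lceil8\log(4m)/\log b\rceil$. Since $m\ge B^6$, we have $8k_m\le k\le22k_m$, and so $K\ge128k$. Let $\Z:=[k]\times[b]$. A word $c\in[b]^k$ defines the task that is uniform on $\{(x,c_x):x\in[k]\}$. Each such task is at most $b$ times the uniform distribution on $\Z$.

By the Chernoff bound, a uniformly random word agrees with a given word in more than $3k/4$ positions with probability at most $\exp(-k\,\mathrm{KL}(\frac34\|\frac1b))$. Here $\mathrm{KL}$ is the Bernoulli divergence, and $\mathrm{KL}(\frac34\|\frac1b)\ge\frac18\log b$. Indeed, it exceeds $0.13$ for $b=2$, and it is at least $\frac34\log b-0.57$ for $b\ge3$. Greedy selection therefore gives at least $b^{k/8}\ge4m$ words that pairwise differ in at least $k/4$ positions. Label $4m$ of the resulting tasks as $p_{j,e}$, with $j\in[2m]$ and $e\in\{-1,1\}$.

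View the tasks as vectors in $\R^\Z$, and set
\[
g:=G/2,\qquad u_{j,e}:=\alpha g\,p_{j,e},\qquad r:=\frac{\alpha g}{4\sqrt k}.
\]
Each $u_{j,e}$ has norm $4r$, and any two are at distance at least $\alpha g/\sqrt{2k}>2r$. So the closed balls of radius $r$ around them are disjoint and do not contain the origin.

\paragraph{The model.}
Fix a smooth function $\chi:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[1,\infty)$. If $N=1$, let $\zeta\equiv1$. If $N\ge2$, fix a smooth $\zeta$ supported in $[-1,1]$ with $\zeta(0)=0$ and $\zeta'(0)=1$. For $(\theta,u,y)\in\R^{2m}\times\R^\Z\times\R$, define
\[
\ell((\theta,u,y),z):=\frac M2-g(u_z+y)+h\sum_{j,e}e\,\sin\Big(\frac{\theta_j}r\Big)\chi\Big(\frac{\|u-u_{j,e}\|^2}{r^2}\Big)\zeta\Big(\frac{y-\alpha g}r\Big),
\]
and let $\W:=[-\pi r/2,\pi r/2]^{2m}\times\{0\}\times\{0\}$.

The summands have disjoint supports. The derivatives of $x\mapsto\chi(\|x\|^2)$ have operator norms bounded independently of the dimension. Hence the $i$-th derivative of the sum has norm at most $C_2r^{-i}$ for $0\le i\le3$, with an absolute constant $C_2\ge1$. Choose
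\[
h:=\min\{Gr/4,\ Lr^2,\ \rho r^3\}/C_2.
\]
The bounds involving $L$ and $\rho$ then hold everywhere, and $\|\nabla\ell\|\le\sqrt2g+G/4\le G$. All iterates lie in $\U:=\{(\theta,u,y):\|(u,y)\|\le TG\}$. On this set,
\[
|\ell-M/2|\le TG^2/\sqrt2+Gr/4\le TG^2\le M/2.
\]
So the model belongs to $\Msm$.

\paragraph{The adapted loss.}
Consider a batch $\D$ from $p_{j,e}$. The sum vanishes near $u=0$, so the first step moves $(\theta,0,0)$ to $(\theta,\alpha g\,q_\D,\alpha g)$. Every other task gives mass $1/k$ to at least $k/4$ points where $q_\D$ vanishes. Thus $\alpha g\,q_\D$ is at distance at least $2r$ from every center other than $u_{j,e}$, and only the summand $(j,e)$ can be nonzero nearby.

Put $\chi_\D:=\chi(\|\alpha g\,q_\D-u_{j,e}\|^2/r^2)$. By symmetry, $\kappa:=\E\chi_\D$ is the same for all tasks. Since $\E\|q_\D-p_{j,e}\|^2\le1/K$, Markov's inequality gives $\kappa\ge1-64k/K\ge1/2$. We claim that
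\begin{equation}\label{eq:lbF}
F_{p_{j,e}}(\theta,0,0)=F_0+H\kappa\,e\sin(\theta_j/r),\qquad H:=\begin{cases}h,&N=1,\\4\sqrt k\,h,&N\ge2,\end{cases}
\end{equation}
where $F_0:=M/2-Tg^2(1+1/k)$.

For $N=1$ this follows from the first step, since $\E[q_\D(z)]=1/k$ for an independent query $z$. Let $N\ge2$. At the first iterate the argument of $\zeta$ is zero, so the sum contributes only to the derivative in $y$. The second iterate is
\[
\big(\theta,\ 2\alpha g\,q_\D,\ 2\alpha g-\alpha(h/r)\,e\sin(\theta_j/r)\chi_\D\big).
\]
As $h/r\le g/2$, its last coordinate exceeds $\alpha g$ by at least $\alpha g/2>r$. From then on the sum vanishes near the trajectory, and each step adds $(0,\alpha g\,q_\D,\alpha g)$. Evaluating the linear part of $\ell$ at the last iterate, and using $\alpha g/r=4\sqrt k$, proves \eqref{eq:lbF}.

\paragraph{The environment.}
For $\sigma\in\{-1,1\}^{2m}$, let $\Pi_\sigma$ be uniform on $\{p_{j,\sigma_j}:j\in[2m]\}$. By \eqref{eq:lbF},
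\[
F_{\Pi_\sigma}(\theta,0,0)-\min_\W F_{\Pi_\sigma}=\frac{H\kappa}{2m}\sum_{j=1}^{2m}\big(1+\sigma_j\sin(\theta_j/r)\big).
\]
Draw $\sigma$ uniformly. At least $m$ indices $j$ do not occur among the training tasks. Conditionally on those tasks and the algorithm's randomness, their signs are still uniform. Each such index contributes $1$ to the sum in expectation, and all other terms are nonnegative. So some $\sigma$ gives expected excess loss at least $H\kappa/2\ge H/4$.

Since $8k_m\le k\le22k_m$, we have $r\ge r_m/40$, and the stated bounds follow. Applying them to an algorithm that minimizes $F$, and using \eqref{eq:split}, gives the bound on $\Delta_m(\Msm)$. \qed

\medskip
For Remark~\ref{rem:finite}, note that the $i$-th derivative of the sum is bounded by $r^{-i}$ times a constant depending only on $i$. Any fixed positive bounds on the first $j$ derivatives therefore hold when $h$ is a small enough constant multiple of $r^j$.

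\section{Proof of Theorem~\ref{thm:iff}}\label{app:iff}
The loss $M\mathbf 1_A(z)$ belongs to both classes and has $F_p=Mp(A)$. Letting $A$ range over a countable algebra that generates the Borel sets gives
\[
\Delta_m(\mathcal M)\ge M\,\E\Big\|\frac1m\sum_ip_i-\bar p\Big\|_{TV}.
\]
The singular parts of $p_1,\dots,p_m$ are carried by one $\bar p$-null set. The total variation distance is at least their average mass, whose expectation is $s_\Pi$.

For the upper bound, we use the coupling of \cite{fallah}. Given tasks $p$ and $p'$, couple each of the $K$ adaptation samples maximally. The two batches then differ in $K\|p-p'\|_{TV}$ points on average. By \eqref{eq:stab} and the bound $0\le\ell\le M$,
\begin{equation}\label{eq:tv}
|F_p(w)-F_{p'}(w)|\le(M+2\Lambda G^2)\|p-p'\|_{TV}.
\end{equation}
Let $f_p$ be the density of the absolutely continuous part of $p$ with respect to $\bar p$. For $b\ge1$, define
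\[
e_b(p):=1-\int\min\{f_p,b\}\,d\bar p,\qquad p^{[b]}:=\big(\min\{f_p,b\}+e_b(p)\big)\bar p .
\]
Then $p^{[b]}$ is a probability measure and $p^{[b]}\le(b+1)\bar p$. Both $p$ and $p^{[b]}$ dominate $\min\{f_p,b\}\bar p$, so $\|p-p^{[b]}\|_{TV}\le e_b(p)$.

By \eqref{eq:tv}, the uniform task gap for $\Pi$ exceeds the one for the tasks $p^{[b]}$ by at most $2(M+2\Lambda G^2)\E e_b(p)$. For fixed $b$, the latter gap tends to zero uniformly in $K$, by Theorem~\ref{thm:an} or Theorem~\ref{thm:sm}. Finally, $\E e_b(p)\to s_\Pi$ as $b\to\infty$ by monotone convergence. \qed

\section{Two examples}\label{app:ex}
We use the following consequence of Cauchy's estimates on discs and bidiscs. If $\ell(\cdot,z)$ is holomorphic and bounded by $M$ on $\U_{2R}$, then on $\U_R$ its gradient and Hessian are bounded by $G=M/R$ and $L=4M/R^2$.

\paragraph{Gaussian smoothing.}
Let $\ell_0:\R^d\times\Z\to[0,1]$ be any measurable loss, for example a clipped loss of a ReLU network. Define $\ell(w,z):=\E\,\ell_0(w+R\gamma,z)$ with $\gamma\sim\mathcal N(0,I_d)$. The formula
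\[
\ell(v,z)=(2\pi R^2)^{-d/2}\int\ell_0(x,z)\exp\Big(-\frac{\sum_l(x_l-v_l)^2}{2R^2}\Big)dx
\]
defines an entire extension with $|\ell(v,z)|\le\exp(\|\mathrm{Im}\,v\|^2/(2R^2))$. Assumption~\ref{as:an} therefore holds with $\U=\R^d$, $M=e^2$, $G=e^2/R$ and $L=4e^2/R^2$, in every dimension.

\paragraph{Tanh networks of arbitrary width.}
Let $z=(x,y)$ with $\|x\|\le1$ and $|y|\le1$. For $w=(W_1,\dots,W_H)$, set $h_0:=x$ and $h_l:=\tanh(W_lh_{l-1})$, with scalar output $h_H$. Let $\ell(w,z):=(h_H-y)^2$ and $\U:=\{w:\max_l\|W_l\|\le b\}$. Put $a:=2(b+1)$ and $R:=\pi/(8Ha^{H-1})$.

On the strip $|\mathrm{Im}\,\zeta|\le\pi/4$, the function $\tanh$ is bounded by $1$ and is $2$-Lipschitz. Let $w'$ be a complex parameter within distance $2R$ of some $w\in\U$. Induction on $l$ shows that its pre-activations stay in the strip, and that
\[
\|W_l'h_{l-1}'-W_lh_{l-1}\|\le2Rl\,a^{l-1}\le\pi/4,\qquad\|h_l'\|\le a^l.
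\]
So $\ell$ is holomorphic and bounded by $4$ on $\U_{2R}$. The bounds of Assumption~\ref{as:an} hold with $M=4$, $G=4/R$ and $L=16/R^2$. These depend on $b$ and the depth $H$, but not on the widths or the input dimension.

It remains to keep the iterates in $\U$. Given $T$ and $b_0$, take $\W:=\{w:\max_l\|W_l\|\le b_0\}$, $b:=b_0+\sqrt{8T}+1$ and $\alpha\le\min\{1/L,1/G\}$. Suppose $v_0,\dots,v_t$ are within distance $\sqrt{8T}$ of $w$, where $t<N$. Then $v_{t+1}\in\U$, because a step has length at most $1$. The descent lemma gives $\alpha\sum_{i\le t}\|\nabla\cL_q(v_i)\|^2\le2M=8$, and Cauchy--Schwarz gives $\|v_{t+1}-w\|\le\sqrt{8T}$. By induction, all iterates lie in $\U$.

\end{document}
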